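\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Res}{\operatorname*{Res}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\vt}{\vartheta}
\newcommand{\ve}{\varepsilon}

\numberwithin{equation}{section}
\swapnumbers
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Thm}[Lem]{Theorem}
\theoremstyle{definition}
\newtheorem{Rem}[Lem]{Remark}

\begin{document}

\begin{center}
{\bfseries\Large All limit experiments of the one-parameter linear}\\[2mm]
{\bfseries\Large stochastic differential equation with arbitrary time delay}
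\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\renewcommand{\thefootnote}{}
\footnotetext{\textit{2020 Mathematics Subject Classifications\/}: 62B15, 62F12, 60H20, 47B35.}
\footnotetext{\textit{Key words and phrases\/}: limit experiment; local asymptotic mixed
normality; local asymptotic quadraticity; unbounded delay; regular variation; Volterra
operator; Hankel operator.}}

\begin{abstract}
We observe on $[0,T]$ the solution of
\[
 \dd X(t)=\vt\int_{[-t,0]}X(t+u)\,a(\dd u)\,\dd t+\dd W(t),\qquad X(0)=0,
\]
where $a$ is an arbitrary locally finite signed measure on $(-\infty,0]$. We find all the
limits that the local likelihood ratios for $\vt$ can have as $T\to\infty$, with no
assumption on $a$ or on the scaling. Either the limit is mixed normal, and its information
is a constant plus a weighted sum of squared Gaussian variables whose weights, with at most
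one exception, come in pairs; or it is the product of a Gaussian shift and countably many
fractional Brownian functional experiments of one common order $\beta>1/2$. Every such limit
occurs. If the limit is not mixed normal, then the Fisher information is necessarily
regularly varying with index $2\beta$. We give a necessary and sufficient condition for this
case, which takes the place of the characteristic roots.
\end{abstract}

\section{Introduction}

This paper is about the equation
\begin{equation}\label{SDDE}
 \dd X(t)=\vt\int_{[-t,0]}X(t+u)\,a(\dd u)\,\dd t+\dd W(t),\quad t\in\RR_+,\qquad X(0)=0 .
\end{equation}
Here $W$ is a standard Wiener process, $\vt\in\RR$ is unknown, and $a\neq0$ is a known real
signed measure on $(-\infty,0]$, required only to have finite variation on bounded sets. Thus
\eqref{SDDE} is a delay equation with zero initial segment whose delay may be unbounded.

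For $a$ with bounded support, Benke and Pap \cite{BP17} described the likelihood in terms of
the characteristic roots that are visible in the drift. If these have negative real parts,
the model is locally asymptotically normal (LAN). If the rightmost ones lie on the imaginary
axis, it is locally asymptotically quadratic (LAQ), with a limit built from finitely many
integrated Wiener processes; see also \cite{BP19}. If they have positive real part, then,
under further conditions, it is locally asymptotically mixed normal (LAMN), possibly only
along arithmetic progressions of $T$. The same few types were found by Gushchin and K\"uchler
\cite{GK99} for two point delays, by Benke and Pap \cite{BP15} for a uniform delay, by Lin and
Lototsky \cite{LL} for second order equations, and by Jeganathan \cite{J95} for
autoregressions. Dietz \cite{Dietz} treated an exponential weight on the whole past.

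All these works start from finitely many dominant roots and compute the limit. They do not say
why the same types keep appearing, or what else is possible. For a general $a$ there are no
roots to start from: the characteristic function need not exist, and if it does, it need not
extend across the imaginary axis.

We solve the converse problem. Assuming only that a limit exists, we determine its form
(Theorem \ref{types}). The list is exact, since each of its members occurs. Theorem
\ref{domain} gives the domains of attraction of all the limits that are not mixed normal. It
shows that in this case the model must have generalized characteristic roots, at fixed points
of the imaginary axis and of one common, possibly fractional, multiplicity. Theorem
\ref{countable} adds that such parameter values are countable.

Fractional processes are known to appear in the limits of particular long memory and delay
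models; see Sowell \cite{Sowell}, Buchmann and Chan \cite{BC}, and Gushchin and K\"uchler
\cite{GK11}. The new point here is that nothing outside our list can appear. The models for
such a statement are the convergence of types theorems of Gnedenko \cite{Gn} and Lamperti
\cite{Lam}, and the invariance properties of limit experiments due to Le Cam \cite{LCY} and
Strasser \cite{Str}. Unlike Lamperti, we do not assume that a process in time converges. We
only know the law of the likelihood ratio at one horizon at a time, and even the regular
variation of the scaling has to be derived from it. The main step is a rigidity theorem for
convolution operators (Lemma \ref{rigid}). We reach it by taking weak limits of modulated
kernels, as in the concentration compactness method; see G\'erard \cite{Ger}.

We close the introduction with a representation of the drift. For a complex function
$f\in L^2_{\rm loc}(\RR_+)$ and $h\in\CC$ let
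\[
 f^{[h]}:=\sum_{n\ge1}h^{n-1}f^{*n}
\]
be the unique solution of $g=f+hf*g$. Then $(f^{[h]})^{[h']}=f^{[h+h']}$. Put
$y_0(t):=a([-t,0])$ and $y_\vt:=y_0^{[\vt]}$. Equation \eqref{SDDE} has a unique strong
solution, and
\begin{equation}\label{Y}
 Y(t):=\int_{[-t,0]}X(t+u)\,a(\dd u)=\int_0^ty_0(t-s)\,\dd X(s)=\int_0^ty_\vt(t-s)\,\dd W(s).
\end{equation}
We write $\hat f(\lambda):=\int_0^\infty\ee^{-\lambda t}f(t)\,\dd t$. If
$\hat a(\lambda):=\int\ee^{\lambda u}a(\dd u)$ converges absolutely for large $\Re\lambda$,
then $\hat y_\vt(\lambda)=\hat a(\lambda)/(\lambda-\vt\hat a(\lambda))$ for large
$\Re\lambda$.

\section{Radon--Nikodym derivatives}

Let $\PP_{\vt,T}$ be the law of $(X(t))_{t\in[0,T]}$, and let
$\cE_T:=\{\PP_{\vt,T}:\vt\in\RR\}$. Since $\int_0^TY(t)^2\dd t$ is finite for every continuous
path, Girsanov's theorem (Liptser and Shiryaev \cite[Chapter 7]{LS}) gives the following.

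\begin{Lem}\label{RN}
The measures in $\cE_T$ are equivalent. For $r_T>0$ and $h\in\RR$ we have, under
$\PP_{\vt,T}$,
\[
 \log\frac{\dd\PP_{\vt+r_Th,T}}{\dd\PP_{\vt,T}}=h\Delta_T-\frac{h^2}2J_T,\qquad
 \Delta_T:=r_T\int_0^TY\,\dd W,\qquad J_T:=r_T^2\int_0^TY(t)^2\,\dd t .
\]
\end{Lem}

By \eqref{Y}, the Fisher information is
\[
 I(T)=I_\vt(T):=\int_0^T(T-t)\,y_\vt(t)^2\,\dd t .
\]
It is convex and nondecreasing in $T$, and it tends to infinity.

We say that $(\cE_T)$ is \emph{LAQ at $\vt$ with limit $(\Delta,J)$} if, for some scaling
$r_T$, the pair $(\Delta_T,J_T)$ converges in law to $(\Delta,J)$ as $T\to\infty$ through all
real values, and $J>0$ almost surely. The limit is \emph{mixed normal}, and the family is
LAMN, if the conditional law of $\Delta$ given $J$ is $N(0,J)$. The family is LAN if moreover
$J$ is constant.

\section{Local asymptotics of likelihood ratios}

The limits are described by a number $\sigma\ge0$ and complex numbers $(c_j)_{j\in\ZZ}$ with
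\[
 c_{-j}=\overline{c_j},\qquad 0<\sigma^2+\sum_{j\in\ZZ}|c_j|^2<\infty .
\]
Let $Z$ and $Z_j$, $j\in\ZZ$, be standard normal variables, and let $\cZ_0$, $W_j'$, $W_j''$,
$j\ge1$, be standard Wiener processes, all independent. For $j\ge1$ put
$\cZ_j:=(W_j'+\ii W_j'')/\sqrt2$ and $\cZ_{-j}:=\overline{\cZ_j}$. For $\beta>1/2$ put
\[
 \cZ_j^\beta(s):=\frac1{\Gamma(\beta)}\int_0^s(s-u)^{\beta-1}\,\dd\cZ_j(u).
\]
The \emph{mixed normal type} is
\begin{equation}\label{M}
 \Delta=Z\sqrt J,\qquad J=\sigma^2+\sum_{j\in\ZZ}|c_j|^2Z_j^2 ,
\end{equation}
and the \emph{fractional type of order $\beta$} is
\begin{equation}\label{F}
 \Delta=\sigma Z+\sum_{j\in\ZZ}c_j\int_0^1\cZ_j^\beta\,\dd\overline{\cZ_j},\qquad
 J=\sigma^2+\sum_{j\in\ZZ}|c_j|^2\int_0^1|\cZ_j^\beta(s)|^2\,\dd s .
\end{equation}
Both reduce to LAN when all $c_j$ vanish.

\begin{Thm}\label{types}
Let $\vt\in\RR$.
\begin{enumerate}
\item[\rm(i)] If $(\cE_T)$ is LAQ at $\vt$ with limit $(\Delta,J)$, then
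 $r_T^2I(T)\to\EE J$, and $(\Delta,J)$ has the law \eqref{M} or the law \eqref{F} with some
 $\beta>1/2$.
\item[\rm(ii)] Every law of the form \eqref{M} or \eqref{F} is the limit at $\vt$ for some
 measure $a$.
\end{enumerate}
\end{Thm}

The two types are separated by the growth condition
\begin{equation}\label{D}
 I(2T)=O(I(T))\qquad\text{as }T\to\infty .
\end{equation}
It implies that $I$ grows at most polynomially, so that $\hat y_\vt$ is holomorphic on
$\CC_+:=\{\Re\lambda>0\}$.

\begin{Thm}\label{domain}
Let $\vt\in\RR$.
\begin{enumerate}
\item[\rm(i)] If \eqref{D} fails and $(\cE_T)$ is LAQ at $\vt$, then the limit is of the form
 \eqref{M}.
\item[\rm(ii)] Assume \eqref{D}. Then $(\cE_T)$ is LAQ at $\vt$ if and only if there are
 $\beta>1/2$ and $c:\RR\to\CC$ such that $\Lambda_\ve:=\{\omega:|c(\omega)|>\ve\}$ is finite
 for every $\ve>0$ and
 \begin{equation}\label{DA}
  \lim_{\ve\downarrow0}\ \limsup_{T\to\infty}\ \sup_{\Re\lambda=1/T}
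  \Biggl|\frac{\hat y_\vt(\lambda)}{\sqrt{I(T)}}
  -\sum_{\omega\in\Lambda_\ve}\frac{c(\omega)}{(T(\lambda-\ii\omega))^\beta}\Biggr|=0 .
 \end{equation}
 In this case the limit for $r_T=I(T)^{-1/2}$ is \eqref{F}, where $c_0=c(0)$, the $c_j$ with
 $j\ge1$ list the nonzero values $c(\omega)$, $\omega>0$, and
 \[
  \sigma^2=1-\frac{\sum_\omega|c(\omega)|^2}{2\beta(2\beta-1)\Gamma(\beta)^2}.
 \]
 If $c=0$, the family is LAN. If $c\ne0$, then $I(sT)/I(T)\to s^{2\beta}$ for every $s>0$.
\end{enumerate}
\end{Thm}

\begin{Thm}\label{countable}
For every $a$, the set of $\vt$ at which $(\cE_T)$ is LAQ but not LAMN is countable.
\end{Thm}

For comparison, Le Cam's general theorem gives translation invariance of limit experiments at
Lebesgue almost every parameter; see \cite{LCY}. Vovk \cite{Vovk} made a similar passage from
null sets to countable sets for superefficiency.

\begin{Rem}
The critical limits in \cite{BP17} are those of the form \eqref{F} with an integer $\beta$,
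finitely many $c_j\neq0$ and $\sigma=0$. The LAMN limit there is, for a zero initial segment,
\eqref{M} with the single coefficient $c_0$.

Every order $\beta>1/2$ already occurs for a finite measure. Take $\vt=1$ and
$\hat a(\lambda)=\lambda-\lambda(1-w)^\beta$, where $w=1/(\lambda+1)$. The binomial series of
$(1-w)^\beta$ has summable coefficients and $\lambda w^n=w^{n-1}-w^n$, so $a$ is finite. Here
$\hat y_1(\lambda)=(1+1/\lambda)^\beta-1$ and $y_1(t)\sim t^{\beta-1}/\Gamma(\beta)$, and
\eqref{DA} holds with $c$ supported at $0$.
\end{Rem}

\begin{Rem}
It is essential that $T$ runs through all real values. Let $g\ne0$ be any real step function
on $[0,1]$, and let $y_0(t)=K_ng(t/T_n)$ on $[T_{n-1},T_n)$, with $T_n$ and $K_n$ increasing
fast enough. Then at $\vt=0$ the limit along $(T_n)$ is the experiment with kernel $g$ on
$[0,1]$. So subsequential limits obey no restriction like Theorem \ref{types}. We do not
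classify the periodic limits of \cite{GK99,BP17}.
\end{Rem}

\begin{Rem}
A fixed continuous initial segment $X_0$ adds to $Y$ the function
$X_0(0)y_\vt+g+\vt y_\vt*g$, where $g(t):=\int_{(-\infty,-t)}X_0(t+u)\,a(\dd u)$. Suppose that
$g\in L^1\cap L^2$, as is always the case for bounded delay, and that \eqref{D} holds. Then
the squared $L^2(0,T)$ norm of this function is $O(I'(T))=O(I(2T)/T)=o(I(T))$. Hence Theorem
\ref{domain}(ii) remains true. Without \eqref{D}, the initial segment can enter the limit, as
it does in \cite{BP17}.
\end{Rem}

\begin{Rem}
The maximum likelihood estimator satisfies $\hat\vt_T-\vt=r_T\Delta_T/J_T$. Hence at an LAQ
point the statistic $(\hat\vt_T-\vt)(\int_0^TY^2\dd t)^{1/2}$ converges in law to
$\Delta/\sqrt J$. By Theorems \ref{types} and \ref{countable}, this law is standard normal
except at countably many such points, where it is the fractional Dickey--Fuller law given by
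\eqref{F}.
\end{Rem}

\section{Proofs}

We denote by $\|A\|$, $\|A\|_2$ and $s_1(A)\ge s_2(A)\ge\cdots$ the operator norm, the
Hilbert--Schmidt norm and the singular values of $A$, and by $\cong$ unitary equivalence. Put
$A^{[h]}:=A(1-hA)^{-1}$, so that $(\rho A)^{[h]}=\rho A^{[\rho h]}$. For a quasinilpotent
$A$, Carleman's inequality \cite[Theorem XI.6.27]{DS} states that
\begin{equation}\label{Carleman}
 \|(1-hA)^{-1}\|\le\exp\bigl\{(1+|h|^2\|A\|_2^2)/2\bigr\}.
\end{equation}

Let $R_s(f)$ be the quasinilpotent operator $\phi\mapsto f*\phi$ on the complex space
$L^2(0,s)$. Then
\[
 \|R_s(f)\|_2^2=\int_0^s(s-t)|f(t)|^2\dd t,\qquad R_s(f)^{[h]}=R_s(f^{[h]}),\qquad
 R_s(\ee^{\ii\omega t}f)\cong R_s(f),
\]
and Plancherel's theorem gives
\begin{equation}\label{norm}
 \|R_s(f)\|\le\ee^{xs}\sup_{\Re\lambda=x}|\hat f(\lambda)|,\qquad x>0 .
\end{equation}
Let $V^\beta:=R_1(t^{\beta-1}/\Gamma(\beta))$. With $\vt$ fixed, we write $y:=y_\vt$ and
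\[
 y^T(t):=\frac{Ty(Tt)}{\sqrt{I(T)}},\qquad A_T:=R_1(y^T)\cong\frac{R_T(y)}{\sqrt{I(T)}} .
\]
Thus $\|A_T\|_2=1$ and $\widehat{y^T}(\lambda)=\hat y(\lambda/T)/\sqrt{I(T)}$.

Two elementary facts are used repeatedly. A continuous real function on a connected set that
takes countably many values is constant. The set of cluster values, as $T\to\infty$, of a
bounded continuous function of $T$ is connected.

\begin{Lem}\label{basic}
{\rm(i)} If $(\cE_T)$ is LAQ at $\vt$, then $r_T^2I(T)\to\EE J$.

{\rm(ii)} Let $r_T=I(T)^{-1/2}$, and suppose that $(\Delta_{T_n},J_{T_n})\to(\Delta,J)$ in law
for some $T_n\to\infty$. Then
\[
 \sigma_k(h):=\lim_ns_k(A_{T_n}^{[h]}),\qquad \Phi(h):=\lim_n\|A_{T_n}^{[h]}\|_2^2
\]
exist locally uniformly in $h\in\RR$. Under the measure $\ee^{h\Delta-h^2J/2}\,\dd\PP$, the
variable $J$ has the law of
\begin{equation}\label{lawJ}
 \Phi(h)+\sum_{k\ge1}\sigma_k(h)^2(Z_k^2-1).
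\end{equation}
The limit is mixed normal if and only if $\Phi$ and all $\sigma_k$ are constant.

{\rm(iii)} If in addition $I(3T_n/4)=o(I(T_n))$, then the limit is mixed normal.
\end{Lem}

\begin{proof}
(i) The variable $J_T/(r_T^2I(T))$ has the law of $\sum_ks_k(A_T)^2Z_k^2$. Its mean is $1$ and
its second moment is at most $3$. By the Paley--Zygmund inequality, tightness of $J_T$ forces
$r_T^2I(T)$ to be bounded. Then $J_T$ is uniformly integrable, and $\EE J_T\to\EE J$.

(ii) Let $\phi$ be continuous with compact support. Lemma \ref{RN} and \eqref{Y} give
\[
 \EE\bigl[\phi(J_T)\ee^{h\Delta_T-h^2J_T/2}\bigr]
 =\EE\,\phi\Bigl(\sum_ks_k(A_T^{[h]})^2Z_k^2\Bigr).
\]
The variables on the left are bounded in $L^2$, because $\EE\,\ee^{2h\Delta_T-2h^2J_T}=1$. So
the left side converges along $(T_n)$. By \eqref{Carleman}, the maps $h\mapsto A_T^{[h]}$ are
bounded and Lipschitz in $\|\cdot\|_2$ on bounded sets, uniformly in $T$. Hence every
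subsequence has a further one along which $\sigma_k$ and $\Phi$ exist, and along it the sums
on the right converge in law to \eqref{lawJ}. If $\xi$ is the variable \eqref{lawJ}, then
\[
 (\EE\,\ee^{-z\xi/2})^{-2}=\ee^{z(\Phi(h)-\sum_k\sigma_k(h)^2)}\prod_k(1+z\sigma_k(h)^2),
\]
so its law determines $\Phi(h)$ and the $\sigma_k(h)$. This proves convergence. Finally, the
law \eqref{lawJ} is independent of $h$ if and only if
$\EE[\ee^{h\Delta}\mid J]=\ee^{h^2J/2}$ for all $h$.

(iii) Let $R:=R_T(y)$ and $R':=R_T(y1_{[0,T/2]})$. Then $(R-R')^2=0$, so $R^2=R'(2R-R')$. Also
$\|R'\|_2^2\le T\int_0^{T/2}y^2\le4I(3T/4)$. Hence $\|A_{T_n}^2\|_2\to0$, and
$A_{T_n}^{[h]}-A_{T_n}=hA_{T_n}^2(1-hA_{T_n})^{-1}\to0$ in $\|\cdot\|_2$. Now apply (ii).
\end{proof}

From now on $r_T=I(T)^{-1/2}$, unless stated otherwise. The next lemma says that distant
frequencies do not interact.

\begin{Lem}\label{dec}
Let $(f_j)$ be a countable family in $L^2(0,1)$ and $B:=\bigoplus_jR_1(f_j)$. Let
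$\omega_{n,j}\in\RR$ satisfy $|\omega_{n,j}-\omega_{n,l}|\to\infty$ for $j\neq l$, and let
$g_n\in L^2(0,1)$. Suppose that for every $\ve>0$ there is a finite set $S$ such that
$\|R_1(f_j)\|\le\ve$ for $j\notin S$ and
\[
 \limsup_n\Bigl\|R_1(g_n)-\sum_{j\in S}R_1(\ee^{\ii\omega_{n,j}t}f_j)\Bigr\|\le\ve .
\]
Then $\|U_n^*R_1(g_n)U_n-B\|\to0$ for suitable unitary operators $U_n$.

If $g_n=y^{T_n}$ and $f_j=c_jt^{\beta-1}/\Gamma(\beta)$, $j\in\ZZ$, with
$c_{-j}=\overline{c_j}$, then $(\Delta_{T_n},J_{T_n})$ converges in law to \eqref{F} with
$\sigma^2=1-\|B\|_2^2$.
\end{Lem}

\begin{proof}
Let $M_{n,j}$ be multiplication by $\ee^{\ii\omega_{n,j}t}$, so that
$R_1(\ee^{\ii\omega_{n,j}t}f_j)=M_{n,j}R_1(f_j)M_{n,j}^*$. Choose an orthogonal projection $P$
of finite rank with $\|R_1(f_j)-PR_1(f_j)P\|\le\ve/|S|$ for $j\in S$. By the Riemann--Lebesgue
lemma, $\|PM_{n,j}^*M_{n,l}P\|\to0$ for $j\neq l$. Hence the map
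$(\phi_j)_{j\in S}\mapsto\sum_jM_{n,j}\phi_j$, on the finite dimensional space
$\bigoplus_{j\in S}PL^2(0,1)$, is within $o(1)$ of an isometry. Extend this isometry to a
unitary $U_n$. Then $\limsup_n\|U_n^*R_1(g_n)U_n-B\|\le4\ve$, and a diagonal argument proves
the first claim.

For real $\alpha,\alpha'$, the variable $\alpha\Delta_T+\alpha'(J_T-1)$ has the law of a
double Wiener integral with operator $Q=\frac\alpha2(A_T+A_T^*)+\alpha'A_T^*A_T$. Its cumulant
of order $m\ge2$ is $2^{m-1}(m-1)!\tr Q^m$; see \cite[Section 2.7.4]{NP}. The same formula,
with $B$ in place of $A_T$, holds for \eqref{F} with $\sigma=0$. Indeed, multiplication by
$c_j$ on $\RR^2=\CC$ has complexification $c_j\oplus\overline{c_j}$.

By lower semicontinuity $\|B\|_2\le1$. Since $\|\cdot\|_3^3\le\|\cdot\|\,\|\cdot\|_2^2$, the
convergence to $B$ also holds in the Schatten $3$-norm. So the trace of every product of at
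least three factors $A_{T_n}$, $A_{T_n}^*$ converges to the corresponding trace for $B$. For
two factors we have $\tr A_T^2=\tr B^2=0$ and $\tr A_T^*A_T=1=\|B\|_2^2+\sigma^2$. Thus all
cumulants converge to those of \eqref{F}. The latter law has a finite moment generating
function near $0$, so the method of moments applies.
\end{proof}

We come to the main step.

\begin{Lem}\label{rigid}
Let $f\in L^2_{\rm loc}(\RR_+)$ be complex valued. Assume that $C(s):=\|R_s(f)\|_2^2$ is
positive for $s>0$ and grows at most polynomially. Suppose that, for every $h\in\RR$, the
singular values of $(R_s(f)/\sqrt{C(s)})^{[h]}$ do not depend on $s>0$. Then
\[
 f(t)=\gamma\,t^{\beta-1}\ee^{\ii\omega t}/\Gamma(\beta)\qquad
 \text{for some }\gamma\in\CC\setminus\{0\},\ \beta>1/2,\ \omega\in\RR .
\]
\end{Lem}

\begin{proof}
\emph{Preparations.} The function $C$ is convex, increases to infinity, and satisfies
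$C''=|f|^2$. By the hypothesis with $h=0$,
\begin{equation}\label{unb}
 \|R_s(f)\|=\mathrm{const}\cdot\sqrt{C(s)}\to\infty .
\end{equation}
The transform $F:=\hat f$ is holomorphic on $\CC_+$ and square integrable on vertical lines.
It tends to $0$ at infinity in each half-plane $\Re\lambda\ge x>0$. Moreover,
$\int_0^\infty\ee^{-xt}|f|\,\dd t=o(x^{-1/2})$ as $x\to\infty$. Summing the series for
$f^{[h]}$ with a weight $\ee^{-xt}$, $x=o(|h|^2)$, shows that $h\mapsto f^{[h]}\in L^2(0,s)$
is entire, with norm at most $\exp(o(|h|^2))$. Put
\[
 G(s,h):=h^2\int_0^s(s-t)f^{[h]}(t)\overline{f^{[\bar h]}(t)}\,\dd t .
\]
This is entire in $h$ and equals $h^2\|R_s(f)^{[h]}\|_2^2$ for real $h$. By the hypothesis
and the identity theorem, there is an entire function $\Psi$ with
\begin{equation}\label{Psi}
 G(s,h)=\Psi\bigl(\sqrt{C(s)}\,h\bigr),\qquad s>0,\ h\in\CC .
\end{equation}

Call $\lambda\in\CC_+$ a root for $h$ if $hF(\lambda)=1$. Let $v(h)$ be the largest real part
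of a root, and let $v(h):=0$ if there is no root. The transform of $f^{[h]}-f$ is
$hF^2/(1-hF)$, which is integrable on vertical lines without roots. So, if there is no root
with real part $x>0$, the residue theorem gives
\begin{equation}\label{res}
 f^{[h]}(t)=f(t)+\sum_{\text{roots},\ \Re\lambda>x}\ \Res_{z=\lambda}
 \frac{\ee^{zt}F(z)}{1-hF(z)}+O(\ee^{xt}),
\end{equation}
locally uniformly in $h$.

Call $h$ \emph{good} if $v(h)>0$ and there is exactly one root, counted with multiplicity,
with real part $v(h)$. The good points form an open dense subset of the nonempty open set
$\{v>0\}$. Indeed, for all but countably many $h$ the roots are simple, and near such a point
the leading roots are finitely many holomorphic functions of $h$. If two of them had the same
real part on an open set, they would differ by a constant $\ii\omega\ne0$. Then $F$ would be
periodic, hence zero.

On a small closed disc $D$ of good points the leading root $\lambda(h)$ is holomorphic, and
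$F'(\lambda(h))\lambda'(h)=-h^{-2}$. Thus \eqref{res} becomes
\begin{equation}\label{lead}
 f^{[h]}(t)=f(t)+\lambda'(h)\ee^{\lambda(h)t}+O(\ee^{(v(h)-\ve_0)t}),\qquad h\in D,
\end{equation}
with $\lambda'(h)\neq0$ and $0<\ve_0<\min_Dv$. It suffices to find such a disc on which
\begin{equation}\label{goal}
 h\lambda'(h)=p\lambda(h)+q\qquad\text{for some }p\in\RR,\ q\in\CC .
\end{equation}
For then $(p\lambda+q)F'(\lambda)=-F(\lambda)$ on an open set, and so on $\CC_+$. As $F$ is
square integrable on vertical lines, we get $p\ne0$ and
$F(\lambda)=\gamma(\lambda-\lambda_0)^{-\beta}$ with $\beta=1/p>1/2$. Hence
$f(t)=\gamma t^{\beta-1}\ee^{\lambda_0t}/\Gamma(\beta)$. Polynomial growth excludes
$\Re\lambda_0>0$, and \eqref{unb} excludes $\Re\lambda_0<0$.

\medskip\noindent\emph{Case 1: $F$ takes a nonzero real value on $\CC_+$.} Replacing $f$ by
$-f$ if necessary, we have $v(h_0)>0$ for some $h_0>0$. By \eqref{res},
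\[
 s^{-1}\log G(s,h)\to2v(h)\qquad\text{as }s\to\infty,\quad h>0 .
\]
For the lower bound when $v(h)>0$, note that the leading residues form a nonzero exponential
polynomial. Its translates lie in a finite dimensional space, so its $L^2$ norm on $[s-2,s-1]$
is $\ee^{(v(h)+o(1))s}$. By \eqref{Psi}, for every $b>0$,
\[
 \frac{\log\Psi(bx)}{\log\Psi(x)}\to\frac{v(bh_0)}{v(h_0)}\qquad\text{as }x\to\infty .
\]
The limit is measurable and multiplicative in $b$. Hence $v(h)=v_1h^p$ for $h>0$, with
$v_1>0$. Here $p>0$, because $v(h)\to0$ as $h\to0$.

Next we fix $s$ and show that
\begin{equation}\label{largeh}
 \log G(s,h)=2sv(h)+O(\log h)\qquad\text{as }h\to+\infty .
\end{equation}
Write $v=v(h)$. Since $v$ is increasing on $(0,\infty)$, the function $1-hF$ omits
$(-\infty,0]$ on $\{\Re\lambda>v\}$. So $u:=\Re\sqrt{1-hF}$ is positive and harmonic there. If
$\Re\lambda\ge h^2$ and $h$ is large, then $|hF(\lambda)|\le1/2$ and $u(\lambda)\ge1/2$.
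Harnack's inequality in the half-plane gives
\[
 u(v+1+\ii\omega)\ge h^{-2}u(v+h^2+\ii\omega)\ge h^{-2}/2 .
\]
Thus $|1-hF|\ge h^{-4}/4$ on the line $\Re\lambda=v+1$. By Plancherel's theorem,
$\|\ee^{-(v+1)t}f^{[h]}\|_{L^2}=O(h^4)$, which is the upper bound in \eqref{largeh}. For the
lower bound, take a root $\lambda$ with real part $v$ and put $e(t):=\ee^{\lambda t}$. Then
\[
 \bigl((1-hR_s(f))e\bigr)(t)=h\int_t^\infty f(t')\ee^{\lambda(t-t')}\dd t'=O(h)
\]
uniformly on $[0,s]$. Since $(1-hR_s(f))^{-1}=1+hR_s(f)^{[h]}$, it follows that
$1+\sqrt{G(s,h)}\ge\mathrm{const}\cdot h^{-1}v^{-1/2}\ee^{vs}$. This proves \eqref{largeh}.

By \eqref{Psi} and \eqref{largeh}, $x^{-p}\log\Psi(x)\to2v_1sC(s)^{-p/2}$ as $x\to\infty$. The
left side does not involve $s$. Hence $C(s)=C(1)s^{2/p}$, and
\begin{equation}\label{scale}
 G(s,b^{1/p}h)=G(bs,h),\qquad b>0 .
\end{equation}
Choose $D$ near $h_0$ so that both $D$ and its mirror image in $\RR$ consist of good points.
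Put $\mu(h):=\overline{\lambda(\bar h)}$ and $\chi:=\lambda+\mu$. By \eqref{lead},
\[
 G(s,h)\sim\frac{h^2\lambda'(h)\mu'(h)}{\chi(h)^2}\,\ee^{s\chi(h)}
 \qquad\text{as }s\to\infty,\quad h\in D .
\]
Insert this in \eqref{scale} with $b$ close to $1$. We find that
$\chi(b^{1/p}h)=b\chi(h)$, and that the factor in front of the exponential takes the same
value at $h$ and at $b^{1/p}h$. So $h\chi'=p\chi$, and this factor is constant. The functions
$h\lambda'/\chi$ and $h\mu'/\chi$ therefore have constant sum and constant product, so they
are constant. Then $\lambda'$ is a constant multiple of $\chi'$, and \eqref{goal} follows.

\medskip\noindent\emph{Case 2: $F$ takes no nonzero real value on $\CC_+$.} Since $F$ is an
open map, $F(\CC_+)$ lies in the open upper or in the open lower half-plane. Take any disc $D$
as in \eqref{lead}. For $h\in D$ there is no root for $\bar h$. By \eqref{res} and
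\eqref{lead}, the function $H(s,h):=G(s,h)\ee^{-s\lambda(h)}$, which is holomorphic in $h$,
satisfies $\max_D|H(s,\cdot)|\le\ee^{o(s)}$. Let $D'$ be the concentric disc of half the
radius, and let $M(s):=\max_{D'}|H(s,\cdot)|$. There are two possibilities.

\emph{Case 2a: $M(s_n)=\ee^{o(s_n)}$ for some $s_n\to\infty$.} By the two constants theorem,
the maximum of $|H(s_n,\cdot)|$ over any fixed subdisc of $D'$ is also $\ee^{o(s_n)}$. For
small $|x|$ define $s_n(x)$ by $C(s_n(x))=(1+x)C(s_n)$. By \eqref{Psi},
\[
 G(s_n(x),h)=G(s_n,\sqrt{1+x}\,h).
\]
Take the maximum of the moduli of both sides over a small disc around an interior point $h$ of
$D'$. Letting $n\to\infty$ and then shrinking the disc, we get
\[
 \liminf_n\frac{s_n(x)}{s_n}\ge\frac{v(\sqrt{1+x}\,h)}{v(h)} .
\]
Convexity of $C$ gives $s_n(x)+s_n(-x)\le2s_n$. Hence, for interior points $h,h'$ of $D'$,
\[
 \frac{v(\sqrt{1+x}\,h)}{v(h)}+\frac{v(\sqrt{1-x}\,h')}{v(h')}\le2 ,
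\]
with equality at $x=0$. So the derivative of the left side vanishes at $0$. This says that
$\Re(h\lambda'(h))/\Re\lambda(h)$ is a constant $p$ on $D'$. The holomorphic function
$h\lambda'-p\lambda$ then has zero real part, and \eqref{goal} follows.

\emph{Case 2b: $M(s)\le\ee^{-\ve s}$ for some $\ve>0$ and all large $s$.} Let $h_1$ be the
centre of $D$, and put $g:=f^{[\bar h_1]}$, $\kappa:=C'/(2C)$ and $\mathsf E:=h\,\partial_h$.
Differentiating \eqref{Psi} twice in $s$ gives, almost everywhere,
\[
 h^2f^{[h]}(s)\overline{f^{[\bar h]}(s)}=\kappa(s)^2\,\mathsf E^2G(s,h)
 +\kappa'(s)\,\mathsf EG(s,h),\qquad \kappa'=\frac{|f|^2}{2C}-2\kappa^2 .
\]
Cauchy's estimates on the disc of radius $1/s$ around $h_1$ show that $\mathsf EG(s,h_1)$ and
$\mathsf E^2G(s,h_1)$ are $O(s^2\ee^{(v(h_1)-\ve)s})$. Therefore
$\ee^{-(v(h_1)-\delta)t}f^{[h_1]}\bar g$ is integrable for $0<\delta<\min(\ve,\ve_0)$. Insert
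\eqref{lead}, and use the subexponential growth of the $L^2(0,s)$ norms of $f$ and $g$. It
follows that $\ee^{\delta t}g\in L^1(\RR_+)$.

Consequently $F=\hat g/(1+\bar h_1\hat g)$ is meromorphic on $\{\Re\lambda>-\delta\}$ and
tends to $0$ at infinity in $\{\Re\lambda\ge0\}$. It has finitely many poles $\ii\omega_j$ on
the imaginary axis. Since $F(\CC_+)$ does not meet $\RR$, they are simple, with residues
$\ii b_j$, $b_j\in\RR$. The function $F-\sum_j\ii b_j/(\lambda-\ii\omega_j)$ is bounded on
$\CC_+$. By \eqref{norm},
\[
 \sup_s\Bigl\|R_s(f)-\sum_jR_s(\ii b_j\ee^{\ii\omega_jt})\Bigr\|<\infty ,
\]
and by \eqref{unb} the sum is not empty. Lemma \ref{dec} now shows that
$R_s(f)/s\cong R_1(f(s\,\cdot))$ converges in norm, up to unitary equivalence, to
$B=\bigoplus_j\ii b_jV^1$. By \eqref{unb}, $\sqrt{C(s)}/s$ has a finite positive limit $\rho$.
So the singular values in the hypothesis are those of $(B/\rho)^{[h]}$. For real $b$ and $h$,
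the operator $(\ii bV^1)^{[h]}=R_1(\ii b\,\ee^{\ii bht})$ is unitarily equivalent to
$\ii bV^1$. Hence these singular values do not depend on $h$, and $G(s,h)=h^2C(s)$.

Use the version $f^{[h]}(t)=f(t)+h(f*f^{[h]})(t)$. For each $t$ it is entire in $h$ and
bounded by $\exp(o(|h|^2))$. For almost every $t$ we have obtained
\[
 f^{[h]}(t)\overline{f^{[\bar h]}(t)}=|f(t)|^2\qquad\text{for all }h\in\CC .
\]
If $f(t)=0$, this forces $f^{[h]}(t)=0$ for all $h$, which contradicts \eqref{lead} for large
$t$. So for almost every large $t$ the function $h\mapsto f^{[h]}(t)$ has no zeros, and its
growth bound gives $f^{[h]}(t)=f(t)\ee^{\alpha(t)h}$. Choose such points $t_n\to\infty$ with
$|f(t_n)|$ polynomially bounded. By \eqref{lead},
$f(t_n)\ee^{\alpha(t_n)h-\lambda(h)t_n}\to\lambda'(h)$ uniformly on $D$. Logarithmic
differentiation gives $\alpha(t_n)-t_n\lambda'(h)=O(1)$ on $D'$. Thus $\lambda'$ is constant,
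and \eqref{goal} holds with $p=1$.
\end{proof}

The last lemma is responsible for the pairing of the weights in \eqref{M}. The trace
identities in its proof are of a kind familiar from the theory of Hankel determinants; see
McKean \cite{McK}.

\begin{Lem}\label{parity}
Suppose that $s_k(A_T)\to\sigma_k$ as $T\to\infty$ for every $k$, and that at least two
positive numbers occur an odd number of times in the sequence $(\sigma_k)$. Then \eqref{D}
holds.
\end{Lem}

\begin{proof}
\emph{Step 1: Hankel operators.} For a real function $f$ on $(-\infty,s]$, let $H_s=H_s(f)$ be
the symmetric operator on $L^2(\RR_+)$ with kernel $f(s-u-u')$. Then
$\|H_s\|_2^2=\int_{-\infty}^s(s-t)f(t)^2\dd t$. Put $g_s(u):=f(s-u)$, $b_1(s):=f(s)$, and
$b_m(s):=\langle H_s^{m-2}g_s,g_s\rangle$ for $m\ge2$. With primes denoting derivatives in
$s$, we have
\begin{gather}
 (H_s^2)'=g_s\otimes g_s,\qquad (\tr H_s^m)'=\tfrac m2\,b_m\quad(m\ge2),\label{T1}\\
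 (H_s^{2m-1}g_s)'=\sum_{i=0}^{m-1}b_{2m-1-2i}\,H_s^{2i}g_s,\qquad
 b_{2m}'=\sum_{i=1}^mb_{2i-1}b_{2m-2i+1}\quad(m\ge1).\label{T2}
\end{gather}
To see this, let $f$ first be smooth with compact support. The kernel of $H_s^2$ is
$\int_{-\infty}^sf(t-u)f(t-u')\,\dd t$, which gives the first identity. Writing $H_s^m(u,u')$
for the kernel of $H_s^m$, we have $b_m=H_s^m(0,0)$ and $H_s^{2m-1}g_s=H_s^{2m}(\cdot,0)$. So
\eqref{T2} follows from the product rule. Also
\[
 (\tr H_s^m)'=m\tr(H_s'H_s^{m-1})=-\frac m2\int_0^\infty\frac{\dd}{\dd u}H_s^m(u,u)\,\dd u
 =\frac m2\,b_m .
\]
In integrated form, the identities extend by continuity to all $f$ with
$\int_{-\infty}^s(1+s-t)f(t)^2\dd t<\infty$.

Extend $y$ by zero to the negative axis. Then $H_T(y)$ is $R_T(y)$ followed by time reversal,
so the two have the same nonzero singular values. The $k$th largest positive eigenvalue of
$H_T(y)/\sqrt{I(T)}$ is continuous in $T$ and has countably many cluster values. Hence it
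converges, and the same holds for the negative eigenvalues. Let $(\mu_j)$ be the nonzero
limits; the $|\mu_j|$ are the nonzero $\sigma_k$. Then
\[
 \tr H_T(y)^m/I(T)^{m/2}\to\tau_m:=\sum_j\mu_j^m,\qquad m\ge3 .
\]
The numbers $\tau_3,\tau_5,\dots$ determine, for each $\mu>0$, the difference between the
multiplicities of $\mu$ and $-\mu$ in $(\mu_j)$. By hypothesis, at least two of these
differences are odd.

\emph{Step 2: rescaling.} Define $T_i$ by $I(T_i)=2^i$, and put $\ell_i:=T_{i+1}-T_i$. Since
$\sum_i\ell_i=\infty$, we have $\limsup_i\ell_{i+1}/\ell_i\ge1$. Let $i_n\to\infty$ be any
sequence with $\ell_{i_n+1}\ge\ell_{i_n}/2$. With $T=T_{i_n}$ and $\ell=\ell_{i_n}$, put
\[
 f_n(t):=\frac{\ell\,y(T+\ell t)}{\sqrt{I(T)}},\qquad
 C_n(s):=\|H_s(f_n)\|_2^2=\frac{I(T+\ell s)}{I(T)} .
\]
The $C_n$ are convex and nondecreasing, with $C_n(0)=1$, $C_n(1)=2$ and $C_n(3/2)\le4$. Along
a subsequence they converge to a function $C_\infty$ that is finite on $(-\infty,s^*)$ and
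infinite on $(s^*,\infty)$, where $3/2\le s^*\le\infty$. Since
$\int_{-\infty}^sf_n^2=C_n'(s)$, we may also assume that $f_n\to f$ weakly in $L^2(-\infty,s)$
for all $s<s^*$.

Let $s_n\to s\le s^*$ with $s$ finite, and let $C_n(s_n)\to\gamma<\infty$. Then
$H_{s_n}(f_n)\to H_s(f)$ strongly. Indeed, for smooth $\phi$ with compact support in
$(0,\infty)$, the functions $H_{s_n}(f_n)\phi$ converge pointwise and boundedly, and their
squared $L^2(N,\infty)$ norms are at most $\|\phi\|_{L^1}^2C_n(s_n)/N$. Under strong
convergence of self-adjoint operators, each spectral point of the limit is a limit of spectral
points. Therefore
\begin{equation}\label{among}
 \text{every nonzero eigenvalue of $H_s(f)$ is one of the numbers $\sqrt\gamma\,\mu_j$.}
\end{equation}
By continuity, the eigenvalues of $H_s(f)/\sqrt{C_\infty(s)}$ are constant on the interval
$S:=\{s<s^*:C_\infty(s)>0\}$. To the left of $S$ we have $H_s(f)=0$.

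\emph{Step 3: odd traces.} Fix $m\ge1$. Let $g_{n,s}$ be the function $g_s$ for $f_n$, and put
$w_{n,s}:=H_s(f_n)^{2m-1}g_{n,s}$. By \eqref{T2}, the maps $s\mapsto w_{n,s}\in L^2(\RR_+)$
are equicontinuous on $[0,1]$. For each $s$, $w_{n,s}$ converges weakly to the corresponding
vector for $f$. On the other hand,
$\int_{s-\delta}^sg_{n,t}\,\dd t=H_s(f_n)1_{[0,\delta]}$ converges strongly. Approximate
$w_{n,s}$ by a step function of $s$, uniformly in $n$. This shows that
$\int_0^1\langle w_{n,s},g_{n,s}\rangle\,\dd s$, which is $\int_0^1b_{2m+1}$ for $f_n$,
converges to $\int_0^1b_{2m+1}$ for $f$. By \eqref{T1},
\[
 (2^{m+1/2}-1)\,\tau_{2m+1}=(2^{m+1/2}-1)\tr H_0(f)^{2m+1}.
\]
So $H_0(f)$ has the odd moments $\tau_3,\tau_5,\dots$, and its rank is at least $2$. In
particular $C(s):=\|H_s(f)\|_2^2$ is a positive multiple of $C_\infty(s)$, and $C'>0$ on $S$.

The nonzero eigenvalues of $H_0(f)^2$ are simple. Otherwise some eigenvalue $\zeta>0$ has an
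eigenvector orthogonal to $g_0$. By \eqref{T1}, $H_s(f)^2$ then has an eigenvalue $\zeta+o(s)$
as $s\to0$. But its only eigenvalue near $\zeta$ is $\zeta C(s)/C(0)$, and $C'(0)>0$. It
follows that the nonzero eigenvalues of $H_0(f)$ have distinct moduli and are determined by
the $\tau_{2m+1}$. So they do not depend on the sequence $(i_n)$.

\emph{Step 4: the growth of $C$.} Let $\nu_j$ be the nonzero eigenvalues of
$H_0(f)/\sqrt{C(0)}$, and put $p_m:=\sum_j\nu_j^m$ and $\theta:=f\sqrt C/C'$ on $S$. By
\eqref{T1}, $b_m=p_mC^{m/2-1}C'$ for $m\ge2$. Since $C''=f^2$, the second identity in
\eqref{T2} becomes
\[
 p_{2m}(\theta^2+m-1)=2\theta p_{2m-1}+\sum_{i=2}^{m-1}p_{2i-1}p_{2m-2i+1},\qquad m\ge2,
\]
almost everywhere on $S$. If two numbers $\theta_1\neq\theta_2$ solved all these equations,
then $\sum_j\nu_j^{2m-1}((\theta_1+\theta_2)\nu_j-2)=0$ for all $m\ge2$. As the $|\nu_j|$ are
distinct, every $\nu_j$ would satisfy $(\theta_1+\theta_2)\nu_j=2$, and the rank would be $1$.
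Hence $\theta$ is a constant that does not depend on $(i_n)$, and $(C/C')'=1-\theta^2$ on $S$.

If $\theta^2=1$, then $C$ and $f$ are exponential functions on $S=(-\infty,s^*)$, and $H_0(f)$
has rank $1$. This is excluded. If $\theta^2>1$, then $\log C_\infty$ is strictly convex on
$S$. Choose $(i_n)$ with $\liminf_n\ell_{i_n+1}/\ell_{i_n}\ge1$. Then $C_\infty\le4$ on
$(-\infty,2)$, which is incompatible with $C_\infty(0)=1$ and $C_\infty(1)=2$.

So $\theta^2<1$, and $C_\infty(s)=\mathrm{const}\cdot(s-s_0)_+^\alpha$ for $s<s^*$, where
$\alpha:=1/(1-\theta^2)$. Moreover $s^*=\infty$. Otherwise, for every
$\gamma>C_\infty(s^*-)$ there would be $s_n\to s^*$ with $C_n(s_n)=\gamma$, and \eqref{among}
cannot hold for uncountably many $\gamma$. Consequently both $\ell_{i_n+1}/\ell_{i_n}$ and
$\ell_{i_n+2}/\ell_{i_n+1}$ tend to $2^{1/\alpha}>1$.

The sequence $(i_n)$ was arbitrary. Hence, for large $i$, the inequality
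$\ell_{i+1}\ge\ell_i/2$ implies $\ell_{i+2}\ge\ell_{i+1}$. By induction it holds for all large
$i$, and so $\ell_{i+1}/\ell_i\to2^{1/\alpha}$. Then $T_{i+1}/T_i\to2^{1/\alpha}$, which gives
\eqref{D}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{domain}]
(i) If \eqref{D} fails, then $I(3T_n/4)=o(I(T_n))$ for some $T_n\to\infty$. By Lemma
\ref{basic}, the limit is mixed normal and $J$ has the law \eqref{lawJ} with $h=0$. By Lemma
\ref{parity}, at most one positive number occurs an odd number of times among the
$\sigma_k(0)$. Call it $c_0$, with $c_0:=0$ if there is none, and pair off the remaining ones.
This is \eqref{M}.

(ii) Suppose that \eqref{DA} holds. Then
$c(\omega)=\lim_T\hat y(1/T+\ii\omega)/\sqrt{I(T)}$, so $c(-\omega)=\overline{c(\omega)}$. By
\eqref{norm}, Lemma \ref{dec} applies along every sequence $T_n\to\infty$, with the
frequencies $T_n\omega$. It gives the stated limit, since
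$\|V^\beta\|_2^{-2}=2\beta(2\beta-1)\Gamma(\beta)^2$.

Conversely, let $(\cE_T)$ be LAQ at $\vt$, and let $\sigma_k(h)$ be as in Lemma \ref{basic}.
Put $\Sigma(h):=\{0\}\cup\{\sigma_k(h):k\ge1\}$. We prove \eqref{DA} and the regular variation
of $I$. This completes the proof, because \eqref{DA} determines $c$, and also $\beta$ if
$c\neq0$.

\emph{Step 1: limits at one frequency.} By convexity and \eqref{D},
\[
 \int_0^s(y^T)^2\le\frac{I((s+1)T)}{I(T)}\le K(s+1)^N
\]
for all $s>0$ and large $T$, with constants $K$ and $N$. Let $T_n\to\infty$ and $\nu_n\in\RR$
be arbitrary. Along a subsequence, $f_n:=\ee^{-\ii\nu_nt}y^{T_n}$ converges weakly in each
$L^2(0,s)$ to a function $f$, and $\hat f_n\to\hat f$ locally uniformly on $\CC_+$. We may
also assume that $I(sT_n)/I(T_n)\to b(s)^2$ for all $s>0$. Here $b$ is continuous by
convexity, and positive by \eqref{D}.

For $\phi\in L^2(0,s)$, the functions $f_n*\phi$ converge pointwise and boundedly to $f*\phi$.
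So $R_s(f_n)\to R_s(f)$ strongly, and the same holds for the adjoints. By \eqref{Carleman}, it
also holds for $Q_n:=(R_s(f_n)/b(s))^{[h]}$ and $Q:=(R_s(f)/b(s))^{[h]}$, where $h\in\RR$.
Hence $Q_n^*Q_n\to Q^*Q$ strongly. Since
\[
 R_s(f_n)\cong\sqrt{I(sT_n)/I(T_n)}\,A_{sT_n},
\]
we have $s_k(Q_n)\to\sigma_k(h)$. Therefore all singular values of $Q$ lie in the countable
set $\Sigma(h)$. They are continuous in $s$, so they do not depend on $s$.

If $f\neq0$, then taking $h=0$ shows that $\|R_s(f)\|_2$ is a positive multiple of $b(s)$.
Thus Lemma \ref{rigid} applies. We conclude that either $f=0$, or
\begin{equation}\label{profile}
 \hat f(\lambda)=\gamma(\lambda-\ii\nu)^{-\beta},\qquad b(s)=s^\beta,\qquad
 s_k\bigl((\gamma V^\beta)^{[h]}\bigr)\in\Sigma(h)\quad(k\ge1,\ h\in\RR),
\end{equation}
with some $\gamma\neq0$, $\nu\in\RR$ and $\beta>1/2$.

If $\sigma_1(0)=0$, then $f=0$ for all choices of $T_n$ and $\nu_n$, and \eqref{DA} holds with
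$c=0$. From now on let $\sigma_1(0)>0$.

\emph{Step 2: the order is unique.} By \eqref{norm}, for every sequence $T_n\to\infty$ we can
choose $\nu_n$ so that $\liminf_n|\hat f_n(1)|>0$, and then $f\neq0$. So the exponents $\beta$
that occur in \eqref{profile} are exactly the cluster values of $\log_4(I(2T)/I(T))$, and they
form an interval. On this interval each continuous function
$\beta\mapsto s_k(V^\beta)/s_1(V^\beta)$ takes countably many values, so it is constant. But
$s_k(V^\beta)\sim(\pi k)^{-\beta}$ as $k\to\infty$; see Dostani\'c \cite{Dos} and Burman
\cite{Bur}. Hence there is only one $\beta$, and $I(sT)/I(T)\to s^{2\beta}$.

\emph{Step 3: the frequencies do not move.} Put $\rho(x):=\sqrt{I(1/x)}$ and
$L(x,\omega):=|\hat y(x+\ii\omega)|^2$. By Steps 1 and 2, any sequences $x_n\downarrow0$ and
$\omega_n\in\RR$ have a subsequence along which
\begin{equation}\label{local}
 \hat y(\ii\omega_n+x_n\lambda)/\rho(x_n)\to\gamma(\lambda-\ii\nu)^{-\beta}
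\end{equation}
locally uniformly on $\CC_+$, and hence with all derivatives. Here $\gamma=0$ is allowed, and
$|\gamma|$ lies in the countable set $\Sigma(0)/\|V^\beta\|$. Fix $\ve>0$ outside this set,
and let
\[
 \cP:=\{(x,\omega):\partial_\omega L(x,\omega)=0,\ L(x,\omega)\ge\ve^2\rho(x)^2\}.
\]
If $(x_n,\omega_n)\in\cP$, then in \eqref{local} we must have $\nu=0$ and $|\gamma|>\ve$. At
the point $(1,0)$, the function $(x^2+\omega^2)^{-\beta}$ has a negative second derivative in
$\omega$ and a zero mixed derivative. So there is $x_0>0$ such that, on $\cP\cap\{x\le x_0\}$,
\[
 L>\ve^2\rho^2,\qquad\partial_\omega^2L<0,\qquad
 |\partial_x\partial_\omega L|\le\delta(x)\,|\partial_\omega^2L| ,
\]
where $\delta\le1$ and $\delta(x)\to0$ as $x\to0$.

By the implicit function theorem, $\cP\cap\{x\le x_0\}$ is locally the graph of a $C^1$
function of $x$ with slope at most $\delta(x)$ in modulus. This set is closed in
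$(0,x_0]\times\RR$, so each graph continues over the whole of $(0,x_0]$. There are finitely
many graphs, because $\cP\cap\{x=x_0\}$ is compact and discrete. Each has the form
$x\mapsto\omega+o(x)$ as $x\to0$. Let $\Lambda$ be the finite set of their endpoints $\omega$.

\emph{Step 4: the coefficients converge.} Let $\omega\in\Lambda$. By Step 3, every limit in
\eqref{local} with $\omega_n=\omega$ has $\nu=0$ and $|\gamma|>\ve$. These numbers $\gamma$ are
the cluster values of $\hat y(x+\ii\omega)/\rho(x)$ as $x\to0$, so they form a connected set.
By \eqref{profile}, each $s_k((\gamma V^\beta)^{[h]})$ is constant on this set. Hence so is
\[
 \|(\gamma V^\beta)^{[h]}\|_2^2
 =|\gamma|^2\Bigl(\|V^\beta\|_2^2+2h\,\Re\gamma\,\tr\bigl(V^{2\beta}(V^\beta)^*\bigr)
 +O(h^2)\Bigr).
\]
The trace is positive, so $|\gamma|$ and $\Re\gamma$ are constant. The connected set is
therefore a single point, which we call $c(\omega)$.

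\emph{Step 5: uniformity.} We claim that
\begin{equation}\label{unif}
 \limsup_{x\downarrow0}\ \sup_{\omega'\in\RR}\Biggl|\frac{\hat y(x+\ii\omega')}{\rho(x)}
 -\sum_{\omega\in\Lambda}c(\omega)\Bigl(1+\ii\,\frac{\omega'-\omega}x\Bigr)^{-\beta}\Biggr|
 \le\ve .
\end{equation}
It suffices to test this along sequences $(x_n,\omega_n)$ satisfying \eqref{local}, for which
each $|\omega_n-\omega|/x_n$, $\omega\in\Lambda$, has a limit in $[0,\infty]$. If one of these
limits is finite, the difference in \eqref{unif} tends to $0$ by Step 4. Otherwise the sum
tends to $0$, and we have to show that $|\gamma|\le\ve$. If $|\gamma|>\ve$, then the strict
maximum of $|1+\ii w-\ii\nu|^{-\beta}$ at $w=\nu$ produces points of $\cP$ of the form
$(x_n,\omega_n+O(x_n))$. By Step 3 they lie within $o(x_n)$ of $\Lambda$, a contradiction.
This proves \eqref{unif}.

The number $\ve$ was arbitrary outside a countable set. Hence
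$c(\omega):=\lim_{x\downarrow0}\hat y(x+\ii\omega)/\rho(x)$ exists for every $\omega\in\RR$,
and $\Lambda=\Lambda_\ve$. Since $\Lambda_\ve$ does not change when $\ve$ is slightly
increased, \eqref{unif} holds for every $\ve>0$. This gives \eqref{DA}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{types}]
Part (i) follows from Lemma \ref{basic}(i) and Theorem \ref{domain}, since both families of
laws are closed under a constant change of the scaling.

(ii) Every real, right continuous function $y\neq0$ of locally bounded variation equals
$y_\vt$ for some $a$. Indeed, $y_0:=y^{[-\vt]}=y-\vt\,y*y_0$ has the same properties, so it is
of the form $a([-t,0])$. Given $(c_j)$ and $\tau\ge0$, put
\[
 y(t):=w(t)\Bigl(\sum_{|j|\le n}c_j\ee^{\ii jt}+\tau q(t)\Bigr),\qquad
 q(t):=\sqrt2\cos((n+1)t),\qquad 2\pi n\le t<2\pi(n+1).
\]
We take $w(t):=(1+t)^{\beta-1}$ for the type \eqref{F}, and $w(t):=\ee^{\sqrt t}$ for the type
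\eqref{M}. Then $I_w(T):=\int_0^T(T-t)w(t)^2\dd t$ is asymptotically equal to
$\mathrm{const}\cdot T^{2\beta}$ and to $T\ee^{2\sqrt T}$, respectively.

The weight $(T-t)w(t)^2$ is asymptotically constant on each interval of length $2\pi$ far from
$0$ and $T$, and any fixed number of intervals at the two ends contributes $o(I_w(T))$.
Orthogonality on each interval therefore gives
\begin{gather*}
 I(T)/I_w(T)\to\tau^2+\sum_j|c_j|^2,\\
 \Bigl\|R_T(y)-\sum_{|j|\le N}c_jR_T(w\ee^{\ii jt})-\tau R_T(wq)\Bigr\|_2^2\Big/I_w(T)
 \to\sum_{|j|>N}|c_j|^2 .
\end{gather*}
On the $n$th interval, the integral of $q(t)\ee^{-\ii\omega t}$ is
$O(1/(1+|n+1-|\omega||))$. So its integral over any initial part of $[0,T]$ is $O(\log T)$,
uniformly in $\omega$. As $w$ is monotone, partial integration gives
\[
 \|R_T(wq)\|\le\sup_\omega\Bigl|\int_0^Twq\,\ee^{-\ii\omega t}\dd t\Bigr|
 =O\bigl(\log T\cdot\max_{[0,T]}w\bigr)=o\bigl(\sqrt{I_w(T)}\bigr).
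\]

In the first case, $T^{1-\beta}w(Tt)\to t^{\beta-1}$ in $L^2(0,1)$, so Lemma \ref{dec} applies
with the frequencies $jT$. For the scaling $r_T=\|V^\beta\|_2/\sqrt{I_w(T)}$, it gives the
limit \eqref{F} with the coefficients $c_j$ and $\sigma=\tau\|V^\beta\|_2$.

In the second case, put $\ell:=2\sqrt T$ and $e_j(u):=\sqrt{2/\ell}\,\ee^{-u/\ell-\ii ju}$. We
have $w(T-\ell x)/w(T)\to\ee^{-x}$, and this ratio is at most $\ee^{-x}$. Hence, after time
reversal, $R_T(w\ee^{\ii jt})/\sqrt{I_w(T)}$ is within $o(1)$ in $\|\cdot\|_2$ of the rank one
operator with kernel $\ee^{\ii jT}e_j(u)e_j(u')$. The $e_j$ are asymptotically orthonormal. So
the singular values of $R_T(y)/\sqrt{I_w(T)}$ converge to the $|c_j|$, arranged in decreasing
order. For $r_T=I_w(T)^{-1/2}$, it follows that $J_T\to\tau^2+\sum_j|c_j|^2Z_j^2$ in law. The
pairs $(\Delta_T,J_T)$ are tight, and $I(3T/4)=o(I(T))$. By Lemma \ref{basic}(iii), all their
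limit points are mixed normal. Thus the limit is \eqref{M} with $\sigma=\tau$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{countable}]
Write $A_{\theta,T}$ for the operator $A_T$ at the parameter $\theta$, and put
\[
 x_T(\theta):=\Bigl(h\mapsto\|A_{\theta,T}^{[h]}\|_2^2,\ \bigl(s_k(A_{\theta,T})\bigr)_{k\ge1}
 \Bigr).
\]
This is a point of the separable metric space $C(\RR)\times\RR^{\mathbb N}$. For $U$ in a
countable base of this space and $m\in\mathbb N$, let
$S_{U,m}:=\{\theta:x_T(\theta)\in U\text{ for all }T\ge m\}$. A subset of $\RR$ has only
countably many points that are isolated from one side. Discard these points for all the sets
$S_{U,m}$.

Let $\vt$ be a remaining LAQ point. By Lemma \ref{basic},
$x_T(\vt)\to x:=(\Phi,(\sigma_k(0))_k)$. We have $\Phi(h)\ge(1+|h|)^{-2}>0$. Fix $h\neq0$ and a
basic set $U\ni x$. Then $\vt\in S_{U,m}$ for some $m$. So there are $\theta_n\in S_{U,m}$
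with $\theta_n\to\vt$ and $(\theta_n-\vt)h>0$. Choose $T_n\to\infty$ with
$(\theta_n-\vt)\sqrt{I_\vt(T_n)}=h$. Then
$A_{\theta_n,T_n}=A_{\vt,T_n}^{[h]}/\|A_{\vt,T_n}^{[h]}\|_2$, and hence $x_{T_n}(\theta_n)$
converges to
\[
 \Bigl(u\mapsto\Phi\bigl(h+u/\sqrt{\Phi(h)}\bigr)\big/\Phi(h),\
 \bigl(\sigma_k(h)/\sqrt{\Phi(h)}\bigr)_k\Bigr).
\]
This point lies in the closure of $U$. Since $U$ was arbitrary, it equals $x$.

If $\Phi(h)\neq1$, then the equation $u=h+u/\sqrt{\Phi(h)}$ has a solution $u$. For it we get
$\Phi(u)/\Phi(h)=\Phi(u)$, a contradiction. Hence $\Phi(h)=1$ and $\sigma_k(h)=\sigma_k(0)$
for all $h$ and $k$. By Lemma \ref{basic}(ii), the family is LAMN at $\vt$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BP15} \textsc{Benke, J. M.} and \textsc{Pap, G.} (2015). Asymptotic inference for a
stochastic differential equation with uniformly distributed time delay. arXiv:1504.04521.

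\bibitem{BP17} \textsc{Benke, J. M.} and \textsc{Pap, G.} (2015). One-parameter statistical
model for linear stochastic differential equation with time delay. arXiv:1510.04115.

\bibitem{BP19} \textsc{Benke, J. M.} and \textsc{Pap, G.} (2019). Nearly unstable family of
stochastic processes given by stochastic differential equations with time delay.
arXiv:1910.07816.

\bibitem{BC} \textsc{Buchmann, B.} and \textsc{Chan, N. H.} (2007). Asymptotic theory of least
squares estimators for nearly unstable processes under strong dependence. \textit{Ann.
Statist.} \textbf{35} 2001--2017.

\bibitem{Bur} \textsc{Burman, P.} (2007). Sharp bounds for singular values of fractional
integral operators. \textit{J. Math. Anal. Appl.} \textbf{327} 251--256.

\bibitem{Dietz} \textsc{Dietz, H. M.} (1992). A non-Markovian relative of the
Ornstein--Uhlenbeck process and some of its local statistical properties. \textit{Scand. J.
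Statist.} \textbf{19} 363--379.

\bibitem{Dos} \textsc{Dostani\'c, M. R.} (1993). Asymptotic behavior of the singular values of
fractional integral operators. \textit{J. Math. Anal. Appl.} \textbf{175} 380--391.

\bibitem{DS} \textsc{Dunford, N.} and \textsc{Schwartz, J. T.} (1963). \textit{Linear
Operators, Part II}. Interscience, New York.

\bibitem{Ger} \textsc{G\'erard, P.} (1998). Description du d\'efaut de compacit\'e de
l'injection de Sobolev. \textit{ESAIM Control Optim. Calc. Var.} \textbf{3} 213--233.

\bibitem{Gn} \textsc{Gnedenko, B.} (1943). Sur la distribution limite du terme maximum d'une
s\'erie al\'eatoire. \textit{Ann. of Math.} \textbf{44} 423--453.

\bibitem{GK99} \textsc{Gushchin, A. A.} and \textsc{K\"uchler, U.} (1999). Asymptotic
inference for a linear stochastic differential equation with time delay. \textit{Bernoulli}
\textbf{5} 1059--1098.

\bibitem{GK11} \textsc{Gushchin, A. A.} and \textsc{K\"uchler, U.} (2011). On estimation of
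delay location. \textit{Stat. Inference Stoch. Process.} \textbf{14} 273--305.

\bibitem{J95} \textsc{Jeganathan, P.} (1995). Some aspects of asymptotic theory with
applications to time series models. \textit{Econometric Theory} \textbf{11} 818--887.

\bibitem{Lam} \textsc{Lamperti, J.} (1962). Semi-stable stochastic processes. \textit{Trans.
Amer. Math. Soc.} \textbf{104} 62--78.

\bibitem{LCY} \textsc{Le Cam, L.} and \textsc{Yang, G. L.} (2000). \textit{Asymptotics in
Statistics: Some Basic Concepts}, 2nd ed. Springer, New York.

\bibitem{LL} \textsc{Lin, N.} and \textsc{Lototsky, S. V.} (2012). Second-order
continuous-time non-stationary Gaussian autoregression. arXiv:1206.1379.

\bibitem{LS} \textsc{Liptser, R. S.} and \textsc{Shiryaev, A. N.} (2001). \textit{Statistics
of Random Processes I}, 2nd ed. Springer, Berlin.

\bibitem{McK} \textsc{McKean, H. P.} (2011). Fredholm determinants. \textit{Cent. Eur. J.
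Math.} \textbf{9} 205--243.

\bibitem{NP} \textsc{Nourdin, I.} and \textsc{Peccati, G.} (2012). \textit{Normal
Approximations with Malliavin Calculus}. Cambridge University Press.

\bibitem{Sowell} \textsc{Sowell, F.} (1990). The fractional unit root distribution.
\textit{Econometrica} \textbf{58} 495--505.

\bibitem{Str} \textsc{Strasser, H.} (1985). Scale invariance of statistical experiments.
\textit{Probab. Math. Statist.} \textbf{5} 1--20.

\bibitem{Vovk} \textsc{Vovk, V.} (2009). Superefficiency from the vantage point of
computability. \textit{Statist. Sci.} \textbf{24} 73--86.

\end{thebibliography}

\end{document}
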